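\documentclass[preprint,aps,pra]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ot}{\tilde O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bb}{\mathbf b}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Re-entrant retrieval caused by desynchronized neurons\\
in an oscillator neural network at small extensive load}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study $N$ phase oscillators with distributed native frequencies that store
$\alpha N$ random binary patterns by the Hebb rule. The existing theory discards
the desynchronized oscillators or replaces their fields by time averages. We
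prove that they are harmless in one regime and destroy retrieval in another.
First, a group of $CN$ neurons of nearly equal frequency, with $\alpha/C$ below
a constant, retrieves a closely cued pattern if almost all other neurons are
sufficiently detuned, whatever their state. Several such groups therefore
retrieve different patterns at once. Second, for three frequencies
$0,\pm\omega_1$, with $\alpha/C_0$ a small constant and the central fraction
$C_0$ sufficiently small, retrieval by the central group is re-entrant. When the
network starts from a stored pattern, this group keeps it for small $\omega_1$,
loses it when $\omega_1$ is a small multiple of $\sqrt\alpha/C_0$, and keeps it
again when $\omega_1$ is a large multiple. The loss is due to random frequency
shifts produced by the crosstalk of the discarded neurons. The results hold as
$N\to\infty$, up to time $1/\alpha$ without noise, and for a time exponential in
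$N$ under white noise of variance proportional to $\alpha$.
\end{abstract}

\maketitle

\section{Introduction}

A network of oscillators can represent a memory by the relative timing of its
units. In comparison with the fixed points of the Hopfield model~\cite{hopf},
this leaves the time domain free, and it has long been proposed that the freedom
could keep several memories active without confusing them~\cite{wang}. It also
brings a difficulty. When the native frequencies differ, some neurons fail to
synchronize. They make the local fields depend on time, and in general the
network has no Lyapunov function.

The simplest setting for this problem is the Kuramoto model~\cite{kura} with
Hebbian couplings. For identical frequencies its capacity was computed, by
nonrigorous methods, by Cook~\cite{cook} for phase patterns and by
Aonishi~\cite{aoni} for binary ones. Aonishi, Kurata and Okada~\cite{AKO}
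treated scattered frequencies. Yamana, Shiino and Yoshioka~\cite{YSY} studied
binary patterns with three frequencies $0,\pm\omega_1$. They applied the
self-consistent signal-to-noise analysis after setting the outputs of the
desynchronized neurons to zero. They found two retrieval regimes separated by a
gap in $\omega_1$, and interpreted the upper regime as a diluted memory formed
by the central group alone. Yoshioka and Shiino~\cite{YS} found a similar gap
for phase patterns, with and without noise, by replacing the fluctuating fields
by their time averages. Both treatments assume that the oscillating part of the
field does not matter.

Rigorous work has not reached this question. Newman's proof of extensive
capacity for the Hopfield model~\cite{newman} uses energy barriers. The theorems
on oscillator memories known to us concern identical frequencies, and obtain
stable memories by adding a second harmonic~\cite{NLH,ZZ} or by designing the
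coupling graph~\cite{ogr}; see Ref.~\cite{review} for a review. Partial locking
in the presence of drifting oscillators has been proved for uniform
coupling~\cite{HR,BW}, where a linearly stable locked state is available. A
binary Hebbian pattern supplies no such state. At $\alpha=0$ every configuration
$\xi^1\cos s+i\xi^2\sin s$ is an equilibrium, so nothing opposes a slide from
one pattern to another. At $\alpha>0$ the pattern itself is
unstable~\cite{aoni}.

In the present paper we analyze the dynamics at small extensive load without
discarding any neuron. Theorem~1 shows that a sufficiently isolated frequency
band is a memory by itself. This confirms the diluted picture of
Ref.~\cite{YSY} at small load as $\omega_1\to\infty$, and gives simultaneous
retrieval of several patterns. The idea of separating signals by frequency is
not new~\cite{HI,SZH}; what is needed here is control that is uniform in $N$ and
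in the state of the other neurons. Theorem~2 shows that for a small central
group the same picture fails at detunings far larger than the typical local
field. It yields a gap between two retrieval regimes, and locates the upper edge
of the gap up to a constant factor. Both theorems hold up to time $1/\alpha$ in
the deterministic model, and for exponentially long times with weak noise.

\section{Analysis of the model}

\subsection{Model and results}

We consider the phase equations
\begin{equation}
d\phi_i=\Big[\omega_i-\sum_jJ_{ij}\sin(\phi_i-\phi_j)\Big]dt
+\sqrt{D\alpha}\,dB_i,\qquad
J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu .
\label{model}
\end{equation}
Here $p=\alpha N$, the $\xi_i^\mu$ are independent unbiased signs, the $B_i$ are
independent Brownian motions, and $D\in[0,1]$ is fixed. The case $D=0$ is the
model of Ref.~\cite{YSY}. With $x_i=e^{i\phi_i}$ and $h_i=\sum_jJ_{ij}x_j$, the
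interaction term is $\im(h_i\bar x_i)$.

A \emph{group} is a set $G$ of $C_GN$ neurons. Its load is
$\beta_G=\alpha/C_G$ and its overlaps are $m_G^\mu=\av{\xi^\mu x}_G$, where
$\av\cdot_G$ is the average over $G$. Groups and frequencies do not depend on
the patterns. Initial phases may depend on the patterns, but not on the noise.
All fractions are fixed, and $N\to\infty$ through values that make the sizes
integers. ``With high probability'' means with probability tending to one. Put
\[
T_N=1/\alpha\quad(D=0),\qquad T_N=e^{cN}\quad(D>0).
\]
Throughout, $c>0$ may depend on all fixed parameters but not on $N$, while $K$
denotes absolute constants. We say that $G$ is \emph{cued} with pattern $\mu$ if
$|m_G^\mu(0)|\ge1-\beta_G$. It \emph{retrieves} the pattern if
\[
|m_G^\mu(t)|\ge1-K_0\sqrt{\beta_G}\qquad(0\le t\le T_N),
\]
where $K_0$ is an absolute constant specified after Lemma~2.

\begin{theorem}
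There is $\beta_0=\beta_0(D)>0$ with the following property. If
$0<\beta_G\le\beta_0$, there is $\delta=\delta(\alpha,C_G)>0$ such that,
whenever
\begin{equation}
\frac1N\sum_{i\in G}\min(|\omega_i-\Omega|,1)
+\frac1N\sum_{i\notin G}\min(|\omega_i-\Omega|^{-1},1)\le\delta
\label{isolated}
\end{equation}
for some $\Omega$, the group $G$ retrieves the pattern with which it is cued,
with high probability. The initial phases outside $G$ are arbitrary.
\end{theorem}

The theorem applies at once to any fixed number of narrow, widely separated
bands of load at most $\beta_0$, each cued with its own pattern. The bands need
not be atoms; narrow Lorentzian peaks are allowed.

Next let groups $G_0,G_\pm$ have frequencies $0,\pm\omega_1$ and fractions
$C_0,(1-C_0)/2$. Define
\[
\beta=\alpha/C_0,\qquad \kappa=C_0\omega_1/\sqrt\alpha .
\]

\begin{theorem}
Fix $0<\beta\le\beta_0$ and $\kappa_1>0$. Let $C_0$ be sufficiently small,
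depending on $\beta,\kappa_1,D$, and fix $\omega_1$ with $\kappa\ge\kappa_1$.
Suppose that $G_+$ and $G_-$ are cued with the same pattern. Then the following
hold with high probability.
\begin{itemize}
\item[(a)] Both $G_+$ and $G_-$ retrieve that pattern.
\item[(b)] Whatever the initial state of $G_0$, for $0\le s\le t\le T_N$ with
$t-s\le1/C_0$,
\begin{equation}
\big|\av{x(t)\bar x(s)}_{G_0}\big|\le e^{-\tau^2}+K(\sqrt\beta+\kappa)(1+\tau),
\qquad \tau=\sqrt{\frac\alpha8}\,\frac{t-s}{\omega_1}.
\label{decay}
\end{equation}
For every $\mu$, the mean of $|m^\mu_{G_0}|$ over any interval of length $1/C_0$
in $[0,T_N]$ is at most $K(\sqrt\beta+\kappa)^{1/4}$.
\item[(c)] If $\kappa\ge\kappa_2$, where $\kappa_2$ depends only on $\beta$, then
$G_0$ retrieves the pattern with which it is cued.
\end{itemize}
\end{theorem}

\begin{corollary}
There is an absolute constant $\kappa_*>0$ such that the following holds for
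every sufficiently small $\beta$, every $\kappa_1\in(0,\kappa_*)$, and all
sufficiently small $C_0$. Start the network at $x=\xi^1$. If $\omega_1$ is
sufficiently small, or if $\kappa\ge\kappa_2$, then with high probability
$|m^1_{G_0}|\ge0.99$ on $[0,T_N]$. If $\kappa_1\le\kappa\le\kappa_*$, then with
high probability the mean of $|m^1_{G_0}|$ is at most $0.01$ over every interval
of length $1/C_0$ in $[0,T_N]$.
\end{corollary}

We first show that the overlaps with the other patterns obey a cubic equation
that confines them. We then prove that retrieval survives perturbations which
are small for most neurons. Finally we compute the perturbations that the groups
exert on each other.

\subsection{The retrieval state of one group}

Consider a group of $n$ neurons with load $p/n=\ep^4$, where $\ep$ is small, and
put $\ell=\log(1/\ep)$. The symbol $\Ot$ means $O$ up to a fixed power of
$\ell$. We multiply $x_i$ and all the $\xi_i^\mu$ by the $i$th bit of the cued
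pattern. This leaves the equations unchanged and gives $\xi_i=(1,\eta_i)$, with
$\eta_i$ independent and uniform on $\{\pm1\}^{p-1}$.

Vectors indexed by patterns carry the Euclidean norm $|\cdot|$, and the dot
product is bilinear. For a function $f$ of the sites we write
$\|f\|_1=\av{|f|}$ and $\|f\|=\av{|f|^2}^{1/2}$. We write $\|f\|_*$ for the root
mean square of the $p$ largest $|f_i|$. This is a norm, it dominates $\|f\|$,
and
\begin{equation}
\frac1n\#\{i:|f_i|>s\}\le\ep^4\|f\|_*^2/s^2\qquad(s\ge\|f\|_*).
\label{count}
\end{equation}

We use the following standard facts~\cite{BS,V,LT}. An $n\times p$ matrix $H$ of
independent signs has norm at most $K(\sqrt n+\sqrt p+t)$ with probability at
least $1-2e^{-t^2}$. If $p/n\to\ep^4$, the spectral distribution of $H^TH/n$
tends to the Marchenko--Pastur law, and its extreme eigenvalues tend to
$(1\pm\ep^2)^2$. This law has mean $1$, second and third central moments $\ep^4$
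and $\ep^8$, and density at most $K\ep^{-2}$. By the Hanson--Wright inequality,
a quadratic form in independent signs with matrix $A$ differs from $\tr A$ by
more than $t$ with probability at most
$2\exp[-\min(t^2/\|A\|_F^2,t/\|A\|)/K]$. We also use the inequalities of
Hoeffding and McDiarmid, symmetrization, and the contraction principle. The last
says that composition with $1$-Lipschitz functions vanishing at zero increases a
Rademacher average by a factor of at most two.

Let $V=\ep^{-2}(\av{\eta\eta^T}-I)$, and let $[s]$ denote $s$ clipped to
$[-\ell,\ell]$.

\begin{lemma}
With high probability the following hold for all real unit vectors $y,y_j$ and
all functions $f$.
\begin{itemize}
\item[(i)] $\|\av{\xi\xi^T}-I\|\le3\ep^2$. In particular $\|V\|\le3$, and
$b^0=\av\eta$ satisfies $|b^0|\le3\ep^2$.
\item[(ii)] $\|\eta\cdot y\|_*\le K\sqrt\ell$ and
$|\av{\xi f}|\le K\sqrt\ell\,(\|f\|_1+\ep^2\|f\|)$.
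\item[(iii)] $\av{\prod_{j\le k}[\eta\cdot y_j]}
=\mathbb E\prod_{j\le k}(\eta\cdot y_j)+\Ot(\ep^2)$ for $k=3,4$.
\item[(iv)] Let $\zeta$ be any column of $V$ without its zero diagonal entry,
and let $V'$ be the corresponding minor. Then $|\zeta|^2$, $\zeta\cdot V'\zeta$
and $|V'\zeta|^2$ are within $2\ep^2$ of $1$, $0$ and $1$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the limits of the extreme eigenvalues. For the first bound
in (ii), apply the norm estimate to each set of $p$ rows, with
$t^2=2p\log(en/p)$. For the second, split $\av{(\eta\cdot y)f}$ into the $p$
sites where $|\eta\cdot y|$ is largest and the rest. For (iii), apply
Hoeffding's inequality on a net of mesh $\ep^2$, which has $e^{Kp\ell}$ points.
Part (i) extends the bound off the net, and clipping changes the expectation by
$O(e^{-\ell^2/4})$.

For (iv), condition on all columns of $(\eta_i^\mu)$ but the one in question.
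Then $\zeta\cdot V'^k\zeta$ is a quadratic form in that column, with operator
norm of order $1/n$ and trace $p^{-1}\tr[V'^k(I+\ep^2V')]$. For $k=0,1,2$ these
traces tend to $1,\ep^2,1+\ep^4$, uniformly over the minors by interlacing. The
Hanson--Wright inequality and a union bound finish the proof.
\end{proof}

From now on we assume these properties. The slow variables will follow the
vector field
\begin{equation}
\cN(y)=Vy-|y|^2y+y^{\circ3},\qquad (y^{\circ3})_\mu=y_\mu^3 .
\end{equation}
It is the gradient of $\frac12y\cdot Vy-\frac14|y|^4+\frac14\sum y_\mu^4$. Its
cubic part vanishes on the coordinate axes, which represent the slides towards
other patterns. The crosstalk matrix $V$ supplies the missing restoring force,
in the manner of order by disorder in frustrated magnets~\cite{henley}.

\begin{lemma}
There is an absolute constant $R$ such that, for small $\ep$, every absolutely
continuous path with $|y(0)|\le R$ and $|\dot y-\cN(y)|\le R^{-7}$ stays in
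$|y|<2R$.
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $R$. We take $R$ large and
$2\ep^2\le R^{-7}$. Let $\lambda$ be a coordinate of $y$ of largest modulus, and
let $w$ consist of the other coordinates. Then
$y\cdot\cN(y)\le6|y||w|+3|w|^2-|y|^2|w|^2$, so
\[
\frac d{ds}|y|^2\le74-R^2|w|^2\qquad(R\le|y|\le2R).
\]
Suppose that $|y|$ first reaches $2R$ at time $s_1$. Then $s_1\ge1$, and on
$[s_1-1,s_1]$ we have $|y|\ge R$ and $\int R^2|w|^2\le74$. Hence $|w|\le13/R$ at
some time $s_0\in[s_1-1,s_1-\frac12]$. From $s_0$ on we keep the same
distinguished coordinate. Since $\cN$ is odd, we may assume $\lambda>0$. Up to
errors $R^{-7}$,
\[
\dot\lambda=\zeta\cdot w-\lambda|w|^2,\qquad
\dot w=\lambda\zeta+V'w-(\lambda^2+|w|^2)w+w^{\circ3}.
\]
Put
\[
w^*(\lambda)=\lambda^{-1}\zeta+\lambda^{-3}V'\zeta
+\lambda^{-5}\big(V'^2\zeta-|\zeta|^2\zeta+\zeta^{\circ3}\big).
\]
At $w=w^*$ the second right-hand side is $O(\lambda^{-5})$. The first equals
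\begin{equation}
-\lambda^{-3}\zeta\cdot V'\zeta
-\lambda^{-5}\Big(2|V'\zeta|^2-|\zeta|^4+\sum_\mu\zeta_\mu^4\Big)
+O(\lambda^{-7}).
\label{restore}
\end{equation}

Let $d=|w-w^*(\lambda)|$. While $|w|\le1$ we have $R/2\le\lambda\le2R$ and
$|\dot\lambda|\le K(d+Rd^2+R^{-5})$. Therefore
\[
\dot d\le-(\lambda^2-K)d+KR^{-5}+KR^{-2}|\dot\lambda|
\le-R^2d/8+KR^{-5}.
\]
So $|w|\le K/R$ persists, and $d\le KR^{-7}$ on $[s_1-\frac14,s_1]$. On that
interval Eq.~(\ref{restore}) and Lemma~1(iv) give
$\dot\lambda\le-\lambda^{-5}+KR^{-7}\le-R^{-5}/64$. Since
$|y|^2=\lambda^2+|w^*(\lambda)|^2+O(R^{-8})$, the value of $|y|^2$ falls by at
least $R^{-4}/K$ over the interval. This contradicts the choice of $s_1$.
\end{proof}

We fix this $R$ and set $K_0=8R^2$. Write the overlap vector as
\[
m=\av{\xi x}=e^{i\psi}(\rho,\,b+ia),
\]
with $\rho\ge0$ and $a,b$ real. The group's own field is $g_i=\xi_i\cdot m$, and
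it produces the velocity $v_i=\im(g_i\bar x_i)$. Note that $\av v=0$. Put
\[
u=\eta\cdot a,\qquad r=\eta\cdot b,\qquad z=xe^{-i\psi}-1,\qquad E=\|g-x\|.
\]
Then $\|z\|^2=2(1-\rho)$. Let $\cR$ be the set of states with $\|z\|\le4R\ep$
and $E\le\ep^{1.8}$. A group that stays in $\cR$ retrieves its pattern.

\begin{lemma}
For states in $\cR$ we have $|a|\le K\ep$, $\|z-iu\|\le2\ep^{1.8}$,
$|b-b^0|=\Ot(\ep^{2.8})$, $\big\||g|-1\big\|\le K\ep^2$, and
\begin{equation}
\av{\eta v}=\ep^3\cN(a/\ep)+\Ot(\ep^{3.8}).
\label{normal}
\end{equation}
\end{lemma}

\begin{proof}
Take $\psi=0$. Then $a=\av{\eta\im z}$, so $|a|\le K\ep$. Since
$\re z=-|z|^2/2$, Lemma~1(ii) gives $b-b^0=-\frac12\av{\eta|z|^2}=\Ot(\ep^2)$.
The identity $z-iu=(x-g)+(\rho-1)+r$ now gives the second claim.

Let $\hat u=|a|\,[u/|a|]$, and define $\hat r$ in the same way. By Lemma~1(ii),
$\|u-\hat u\|=\Ot(\ep^3)$ and $\|u-\hat u\|_1=\Ot(\ep^5)$. The function
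$z-i\hat u$ is bounded by $3$ and has norm $O(\ep^{1.8})$. It follows that
\begin{align*}
\big\||z|^2-\hat u^2\big\|_1&=\Ot(\ep^{2.8}),&
\big\||z|^2-\hat u^2\big\|&=\Ot(\ep^{1.8}),\\
\big\|u|z|^2-\hat u^3\big\|_1&=\Ot(\ep^{3.8}),&
\big\|u|z|^2-\hat u^3\big\|&=\Ot(\ep^{2.8}),
\end{align*}
and $\|r\im z-\hat r\hat u\|=\Ot(\ep^{3.8})$. By Lemma~1(ii),(iii),
\[
\av{\eta\hat u^2}=\Ot(\ep^4),\qquad \av{\eta\hat r\hat u}=\Ot(\ep^5),\qquad
\av{\eta\hat u^3}=3|a|^2a-2a^{\circ3}+\Ot(\ep^5),
\]
and $\av{\hat u^4}\le4|a|^4$. These estimates and Lemma~1(ii) give
$b-b^0=\Ot(\ep^{2.8})$ and $1-\rho=\frac12|a|^2+\Ot(\ep^{2.8})$. The bound on
$|g|-1$ follows from $||g|-1|\le(1-\rho)+|r|+|u-\hat u|+\hat u^2$.
Equation~(\ref{normal}) follows by substitution in the exact formula
\[
\av{\eta v}=\ep^2Va+(1-\rho)a-\tfrac12\av{\eta u|z|^2}-\av{\eta r\im z}.
\qedhere
\]
\end{proof}

\subsection{A group under perturbation}

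In this subsection time is measured in units of $1/C_G$, so the noise amplitude
is $\sigma=\sqrt D\ep^2$. Divide time into steps $[t_j,t_{j+1}]$, where
$t_j=jt_1$ and $1\le t_1\le2$. The symbol $\Delta$ denotes the increment since
the start of the step. On each step write
\begin{equation}
\Delta\phi_i=w_i+\Psi+F_i,\qquad w_i(t)=\int_{t_j}^tv_i\,ds+\sigma\Delta B_i(t).
\label{split}
\end{equation}
Here $\Psi$ is any continuous function that vanishes at $t_j$ and is common to
all sites, and $F_i$ is the remainder. Let $f_i$ and $B_i^*$ be the maxima of
$|F_i|$ and $|\Delta B_i|$ over the step. Fix $L\ge1$ and
$\ep^5\le\nu\le\ep^{3.9}$. The step is \emph{quiet} if, for some $\Psi$,
\begin{itemize}
\item[(Q1)] $f_i\le L\ep^2$ for all but $\nu n$ sites and, if $D=0$, also
$f_i\le1/\ell$ for all but $\nu\ep^4n$ sites;
\item[(Q2)] $\|\min(|F(t)|,1)\|_1$ is at most $\ep^{2.8}$ throughout the step,
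and at most $\ep^{3.5}$ at its end.
\end{itemize}

\begin{proposition}
Let $\ep\le\ep_0(L,D)$ and let the group be cued. Put $T=2\ep^{-4}$ if $D=0$,
and $T=e^{cn}$ if $D>0$. With high probability the following holds for all
$t_j\le T$. If every step before $t_j$ is quiet, then on $[0,t_j]$ the state
stays in $\cR$, and
\begin{equation}
E\le K(L\ep^2+\ell\sqrt\nu),\qquad
\int_s^t|\cN(a/\ep)|^2\,dt'\le K\ep^{-2}+\ep^{1/2}(t-s).
\label{conclusion}
\end{equation}
\end{proposition}

\begin{proof}
In each step, except with probability $e^{-cn}$, we have $\|B^*\|\le K$,
$\sup_t|\av{\xi\Delta B}|\le K\ep^2$, and $B_i^*\le\ell$ for all but $\ep^5n$
sites. After decreasing the $c$ in $T$, we may assume this in all steps.

We prove by induction that at the times $t_j$ the state is in $\cR$,
$|a|<2R\ep$, and the bound on $E$ holds. The cue gives $\|z\|,E,|a|\le K\ep^2$
at time zero. Assume the assertions up to $t_j$, and let the next step be quiet.
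By rotational symmetry we may take $\psi(t_j)=0$ and $\Psi=0$.

\emph{The overlaps.} We have $|v|\le|g-x|$, $E(t)\le E(t_j)+3\|\Delta x\|$ and
$|\Delta x|\le|w|+2\min(f,1)$. Gronwall's inequality and (Q1) give
\begin{equation}
\|\Delta x\|+\|w\|+E(t)\le K\big(E(t_j)+L\ep^2+\sqrt\nu\big)\le\ep^{1.9}.
\label{gronwall}
\end{equation}
Lemma~3 gives $\|z(t_j)\|\le3R\ep$, so the state stays in $\cR$ during the step.
With $z=z(t_j)$ we have $\Delta x=(1+z)(e^{i(w+F)}-1)$, and hence
\begin{align*}
|\Delta x-iw|&\le2\min(|F|,1)+|z||w|+w^2,\\
|\im\Delta x-w|&\le2\min(|F|,1)+|z|^2|w|+w^2 .
\end{align*}
Here $\||z|^2\|\le2\|z-iu\|\le4\ep^{1.8}$. By (Q2), the first left-hand side has
mean $O(\ep^{2.8})$, and at the end of the step the second has mean
$O(\ep^{3.5})$. Both have norm at most $\ep^{1.9}$. Lemma~1(ii) and
Eq.~(\ref{normal}) now give
\begin{equation}
\sup_t|\Delta m|=\Ot(\ep^{2.8}),\qquad
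a(t_{j+1})-a(t_j)=t_1\ep^3\cN\big(a(t_j)/\ep\big)+\Ot(\ep^{3.5}).
\label{slow}
\end{equation}
In the second formula we used the first, which shows that the change of $\psi$
affects $a$ only by $\Ot(\ep^{3.8})$.

The polygonal path $y$ through the points $(\ep^2t_k,a(t_k)/\ep)$ therefore
satisfies $\dot y=\cN(y)+\Ot(\ep^{1/2})$. Lemma~2 gives $|a(t_{j+1})|<2R\ep$.
Along this path the potential of $\cN$ is bounded by $K$, and its derivative is
at least $\frac12|\cN|^2-\frac12|\dot y-\cN|^2$. This proves the second bound in
Eq.~(\ref{conclusion}).

\emph{Single neurons.} Let $\theta_i,\theta_i'\in[-\pi,\pi]$ be the angles from
$g_i$ to $x_i$ at $t_j$ and $t_{j+1}$, taken to be $\pi$ when $g_i=0$. Call a
site \emph{reversed} when this angle exceeds $\pi/2$ in modulus, and \emph{weak}
when $|g_i|<1/2$. A weak site has $|\eta_i\cdot b^0|>1/5$ or
$|\eta_i\cdot(b-b^0)|>1/5$. By Eq.~(\ref{count}), the first condition defines a
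fixed set of fraction $\Ot(\ep^8)$, and the second a set of fraction
$\Ot(\ep^{9.6})$. Put
\[
\gamma_i=f_i+\int_{t_j}^{t_{j+1}}|\Delta g_i|\,dt+|\Delta g_i(t_{j+1})|,
\qquad \bar\gamma_i=\gamma_i+\sigma B_i^* .
\]
By Eq.~(\ref{slow}), $\|\gamma-f\|_*=\Ot(\ep^{2.8})$.

Consider a site that is not weak at $t_j$. The angle $\chi$ from the fixed
vector $g_i(t_j)$ to $x_i(t)$ solves
\begin{equation}
\chi(t)=\theta_i-|g_i(t_j)|\int_{t_j}^t\sin\chi\,ds+e(t),\qquad
|e-\sigma\Delta B_i|\le\gamma_i ,
\label{single}
\end{equation}
and $\theta_i'$ differs from $\chi(t_{j+1})$ by at most $K\gamma_i$ modulo
$2\pi$. With $q=\exp(-1/4)$ this implies
\begin{align}
|\theta_i'|&\le q|\theta_i|+K\bar\gamma_i
&&\text{if }|\theta_i|\le\pi/2,\label{forward}\\
\pi-|\theta_i|&\le q(\pi-|\theta_i'|)+K\bar\gamma_i
&&\text{if }|\theta_i|,|\theta_i'|>\pi/2.\label{backward}
\end{align}
Both are trivial unless $\bar\gamma_i$ is below a small absolute constant. In
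that case apply $\sin s\ge s/2$, valid for $0\le s\le1.8$, to the equation for
the differentiable function $\chi-e$. In the first case its distance from $0$,
less $\bar\gamma_i$, decays at exponential rate at least $1/4$ while positive.
In the second case its distance from $\pi$, less $\bar\gamma_i$, grows at this
rate if positive, until it reaches $1.6$. It cannot return below $1.6$, so
reaching that value would contradict $|\theta_i'|>\pi/2$.

\emph{The number of reversed neurons.} Let $\Theta_k$ be their fraction at time
$t_k$. Then $\Theta_0\le E(0)^2\le K\ep^4$. We claim that
\begin{equation}
\Theta_k\le K\ep^4+\ell^2\nu\qquad(k\le j+1).
\label{reversed}
\end{equation}
Suppose first that $D=0$. By Eq.~(\ref{forward}), a site can become reversed
only if it is weak or $\gamma_i\ge1/K$. Outside the fixed set above, (Q1) and
Eq.~(\ref{count}) limit such sites to a fraction $2\nu\ep^4$ per step. There are
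at most $2\ep^{-4}$ steps, which proves the claim.

Suppose now that $D>0$. Call a site \emph{regular} in a step if
$1/2\le|g_i|\le2$ at its start, $\gamma_i\le2L\ep^2$, and $B_i^*\le\ell$. All
but $3\nu n$ sites are regular, and a regular site does not become reversed. Let
$l_0=\lceil9\ell\rceil$. Consider a site that is regular in the $l_0$ steps from
$t_k$ on and is reversed at $t_{k+l_0}$. It was then reversed at all the times
$t_k,\dots,t_{k+l_0}$. Iteration of Eq.~(\ref{backward}) shows that its angle at
$t_{k+1}$ is within
\[
KL\ep^2+K\sigma\sum_{l=1}^{l_0-1}q^l\,B_i^*(\text{step }k+l)
\]
of $\pi$. The sum is at most $K$ with probability at least $1/2$.

On the other hand, Gronwall's inequality applied to Eq.~(\ref{single}) expresses
the same angle as
\[
\chi_i^0+\sigma\Delta B_i(t_{k+1})
+O\Big(L\ep^2+\sigma\int_{t_k}^{t_{k+1}}|\Delta B_i|\,dt\Big).
\]
Here $\chi_i^0$ is the endpoint of the solution with $e=0$, which is known at
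time $t_k$. Let $L'$ be a large absolute multiple of $L/\sqrt D$. With a
positive probability bounded below in terms of $L$ and $D$, the integral is at
most $1$, and $\Delta B_i(t_{k+1})$ has modulus in $[L',L'+1]$ and moves
$\chi_i^0$ away from $\pi$. If this occurs and the sum is at most $K$, the two
descriptions of the angle are incompatible.

Given the past at $t_k$, these combined noise events are independent over the
sites and have probability at least some $\pi_0=\pi_0(L,D)>0$. They are defined
without reference to quietness. By Hoeffding's inequality, except with
probability $e^{-cn}$ they occur for at least $(\pi_0\Theta_k-\nu)n$ of the
sites reversed at $t_k$. We may assume this for all $k$. Then
\[
\Theta_{k+l_0}\le(1-\pi_0)\Theta_k+(3l_0+1)\nu .
\]
Also $\Theta_k\le\Theta_0+3l_0\nu$ for $k<l_0$. For small $\ep$ this proves
Eq.~(\ref{reversed}).

\emph{Closing the induction.} Equations~(\ref{forward}) and (\ref{reversed})
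give $\|\theta'\|\le q\|\theta\|+K(L\ep^2+\ell\sqrt\nu)$ in every step so far.
Initially $\|\theta\|\le\pi E(0)$. Summing the geometric series and using
$E\le\|\theta\|+\||g|-1\|$ gives the bound on $E$ at $t_{j+1}$. Its constant is
independent of the one assumed in the induction. Equation~(\ref{gronwall})
extends the bound to intermediate times.
\end{proof}

To verify quietness we need a maximal inequality whose failure probability is
exponentially small in $n$. Its proof is in the spirit of the pathwise
inequalities of Ref.~\cite{BeS}.

\begin{lemma}
Let $M$ be a continuous local martingale in $\mathbb R^n$ with $M(0)=0$. Suppose
that its covariation matrix grows at rate at most
$\operatorname{diag}(s_i(t)^2)$, where $\int_0^T\|s\|^2dt\le\Gamma^2\le1$. Put
$M_i^*=\sup_{t\le T}|M_i|$. With probability at least $1-3e^{-\Gamma^2n/2}$,
\[
\av{\min(M^*,M^{*2})}\le K\Gamma^2,\qquad\text{and hence}\qquad
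\|M^*\|_1\le K\Gamma .
\]
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\sqrt{1+U_i^2}-1$, where $U_i$ is $M_i$, or its
distance from its running maximum, or its distance from its running minimum. The
running extremum moves only when $U_i=0$, where the derivative vanishes. The
site average at time $T$ is thus at most $\Gamma^2/2$ plus a martingale of
quadratic variation at most $\Gamma^2/n$. That martingale exceeds $\Gamma^2$
with probability at most $e^{-\Gamma^2n/2}$. Finally, $M_i^*$ is at most the sum
of the three values of $|U_i(T)|$.
\end{proof}

When the hypothesis is known only up to a stopping time, we apply the lemma to
the stopped martingale.

\subsection{An isolated frequency band}

\begin{proof}[Proof of Theorem 1]
Take $\beta_0=\ep_0(1,D)^4$ and, by rotation, $\Omega=0$. Implied constants in
this proof may depend on $\alpha$ and $C_G$. Lemma~1(i) for the whole network
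gives $\|J\|\le K$.

Let $G'$ be the set of $j\notin G$ with $|\omega_j|\ge\delta^{-1/2}$, and let
$h'$ be the field that it produces. By Eq.~(\ref{isolated}), at most
$\sqrt\delta N$ neurons lie outside $G\cup G'$. Their field has norm
$O(\delta^{1/4})$ on $G$. Also, all but $\sqrt\delta N$ neurons of $G$ have
$|\omega_i|\le\sqrt\delta$, and we restrict attention to those.

Put $U_i=\sum_{j\in G'}J_{ij}x_j/\omega_j$, so that $\|U\|=O(\sqrt\delta)$.
It\^o's formula gives
\[
d\re(U_i\bar x_i)=\big[-\im(h_i'\bar x_i)+Q_i\big]dt+dM_i .
\]
Here $\|Q\|_1=O(\sqrt\delta)$, and Lemma~4 applies to $M$ on each step with
$\Gamma=O(\sqrt\delta)$. Hence $\int_{t_j}^t\im(h_i'\bar x_i)\,ds$ has mean
modulus $O(\sqrt\delta)$ for every $t$ in the step. Its maximum over a time grid
of spacing $\delta^{1/4}$ therefore has mean $O(\delta^{1/4})$. Between grid
points it changes by at most $\delta^{1/8}(\int|h_i'|^2dt)^{1/2}$, the integral
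being over the step.

Taking $\Psi=0$, we obtain $\|\min(f,1)\|_1=O(\delta^{1/8})$ in each step,
except with probability $e^{-cN}$. For small $\delta$, Markov's inequality shows
that the step is quiet with $L=1$ and $\nu=\ep^5$. The Proposition completes the
proof.
\end{proof}

\subsection{The two side groups}

We turn to Theorem~2. Let $C=(1-C_0)/2\in[\frac14,\frac12]$, measure time in
units of $1/C$, and put
\[
\ep^4=\alpha/C,\qquad \omega=\omega_1/C,\qquad c_0=C_0/C=\ep^4/\beta .
\]
Then $\kappa=C^{3/2}c_0\omega/\ep^2$, so $1/\omega\le\ep^2/(\beta\kappa_1)$.
From now on $O$, $\Ot$ and $o$ refer to $\ep\to0$ with $\beta,\kappa_1,D$ fixed,
uniformly in $\kappa\ge\kappa_1$. The constants $K$ remain absolute. We use the
signs in which the pattern cued in $G_\pm$ equals $1$, and assume Lemma~1 for
each group. Subscripts $0,\pm$ indicate the group.

The field at any site is $h=X+Y+Z$, where
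\[
X=\xi\cdot m_+,\qquad Y=\xi\cdot m_-,\qquad Z=c_0\,\xi\cdot m_0 .
\]
The overlaps obey $dm_\pm=(\pm i\omega m_\pm+\mathbf p_\pm)dt
+i\sigma\av{\xi x\,dB}_\pm$, with
\begin{equation}
\mathbf p_\pm=\tfrac12\big\langle\xi\,[X+Y-(\bar X+\bar Y)x^2]\big\rangle_\pm
+O(\ep^4).
\label{pvector}
\end{equation}
Put $P^\pm=\xi\cdot\mathbf p_\pm$. The martingale parts of $X$ and $Y$, as
vectors indexed by the sites, have covariation rate at most $K\sigma^2I$.

We compare the side groups with two single oscillators,
\begin{equation}
\dot\chi_\pm=\pm\omega+\sin(\chi_\mp-\chi_\pm).
\label{pair}
\end{equation}
Suppose both groups are in $\cR$ at time $s$, and set $\chi_\pm(s)=\psi_\pm(s)$.
Let $d(t)=\sum_\pm\|x-e^{i\chi_\pm}\|_\pm$. On each of the three groups, $h$
differs from $e^{i\chi_+}+e^{i\chi_-}$ by $O(d+\ep^2)$ in norm. So do the
velocities of the side neurons from $\dot\chi_\pm$. On the event $\|B^*\|\le K$,
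Gronwall's inequality gives $d=O(\ep)$ on $[s,s+2]$. Consequently each of
$X,Y,P^\pm$ is a bounded term common to all sites plus a remainder
$X',Y',P'^\pm$. Each remainder has the form $\eta\cdot y$ with $|y|=O(\ep)$.

\begin{proof}[Proof of Theorem 2(a)]
Choose the step length $t_1$ to be a multiple of $\pi/\omega$. We show that a
step is quiet for both groups, except with probability $e^{-cN}$, if the
conclusions of the Proposition hold for both at its start. Induction then proves
(a). By symmetry it suffices to treat $G_+$.

For $i\in G_+$, It\^o's formula gives
\begin{align*}
d\re(Y\bar x)&=[2\omega\im(Y\bar x)+Q]\,dt+dM,\\
Q&=\re(P^-\bar x)+\im(Y\bar x)\im(h\bar x)-\tfrac12\sigma^2\re(Y\bar x).
\end{align*}
Apart from the common rotation $\omega(t-t_j)$, the perturbation in
Eq.~(\ref{split}) is therefore
\begin{equation}
F^0=\frac1{2\omega}\Big(\Delta\re(Y\bar x)-\int_{t_j}^tQ\,ds-\Delta M\Big)
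+\int_{t_j}^t\im(Z\bar x)\,ds .
\label{side}
\end{equation}

Put
\[
S_i^2=|Y_i'(t_j)|^2+\int_{t_j}^{t_{j+1}}
\big(|X_i'|^2+|Y_i'|^2+|P_i'^-|^2+\ep^{-6}|Z_i|^2\big)dt .
\]
Then $\|S\|_*=\Ot(\ep)$ by Lemma~1(ii). Let $\tilde M$ be the martingale part of
$e^{i\omega t}Y$ on the step, so that
$\sup|Y|\le|Y(t_j)|+\int|P^-|+\tilde M^*$. Equation~(\ref{side}) gives
\[
\sup_t|F_i^0|\le O(\ep^2)\big(1+S_i^2+(\Delta M)_i^*+\tilde M_i^*\big).
\]
Lemma~4 applies to both martingales with $\Gamma=O(\ep^2)$, so they exceed $1$
on a fraction $O(\ep^4)$ of the sites. They vanish if $D=0$. By
Eq.~(\ref{count}), $S_i>1$ on a fraction $\Ot(\ep^6)$, and $S_i>1/(\ell\ep)$ on
a fraction $\Ot(\ep^8)$. This proves (Q1) with $\nu=\ep^{3.9}$ and some
$L=L(\beta,\kappa_1)$. It remains true if a common term $O(1/\omega)$ is moved
into $\Psi$.

For (Q2) we need a cancellation. Put
\[
\varphi_i^\pm(t)=\psi_\pm(t_j)\pm\omega(t-t_j)+\eta_i\cdot a_\pm(t_j),\qquad
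\Phi=\varphi^+-\varphi^- ,
\]
and let $\approx$ denote equality up to $O(\ep^{1.8})$ in norm on the side
groups. Lemma~3 and Eq.~(\ref{gronwall}), which uses only (Q1), give
$x\approx e^{i\varphi^\pm}$ on $G_\pm$. By Lemma~1(ii), a fixed trigonometric
polynomial in $\varphi^\pm$ agrees in this sense with its linearization in
$\eta$. By Lemma~1(i), the maps $f\mapsto\xi\cdot\av{\xi f}_\pm$ are bounded and
reproduce affine functions of $\eta$ with relative error $O(\ep^2)$. Hence
\[
X\approx e^{i\varphi^+},\qquad Y\approx e^{i\varphi^-},\qquad
P^-\approx ie^{i\varphi^-}\sin\Phi .
\]
It follows that $\|Q-2\sin^2\Phi\|_1=O(\ep^{1.8})$ on $G_+$. Since
$\dot\Phi=2\omega$, Eq.~(\ref{side}) becomes
\[
\Big\|F^0(t)-\frac{\Delta\cos\Phi-(t-t_j)}{2\omega}\Big\|_1=O(\ep^{3.8}).
\]
Move the value of this fraction at $\eta=0$ into $\Psi$. What remains has mean
modulus $O(\ep^3)$ throughout the step. At the end of the step
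$\Delta\cos\Phi=0$, and the mean modulus is $O(\ep^{3.8})$. This is (Q2).
\end{proof}

\subsection{The force on the central group}

From now on site norms refer to $G_0$ unless stated otherwise. The phase that
the side groups add to a central neuron is
\[
W_i(s,t)=\int_s^t\im\big((X_i+Y_i)\bar x_i\big)dt' .
\]
We put $\tau=\ep^2(t-s)/\omega$. This differs from the $\tau$ of Theorem~2 by
the factor $(2C)^{3/2}=1+o(1)$, which is harmless. The leading term of $W$ is
the classical frequency pulling by an off-resonant signal~\cite{adler}. Its
terms of order one cancel between the two sides, so we need it to the precision
of the crosstalk.

\begin{lemma}
With high probability, for all $s\le t\le s+1/c_0$ in the time range of the
Proposition,
\begin{align}
\Big\|W(s,t)-\frac1{2\omega}\int_s^t\big(|X|^2-|Y|^2\big)dt'\Big\|_1
&\le K\sqrt\beta\,\tau+o(1),\label{shift}\\
\Big\|\sup_{s\le t'\le t}|W(s,t')|\Big\|_1&\le K(\tau+\sqrt\tau)+o(1).
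\label{supshift}
\end{align}
\end{lemma}

\begin{proof}
For a central neuron It\^o's formula gives, up to a drift of mean modulus
$O(\ep^4)$,
\begin{align}
d\re\big((X-Y)\bar x\big)&=\Big[-\omega\im\big((X+Y)\bar x\big)
+\tfrac12\big(|X|^2-|Y|^2\big)+\cQ\Big]dt+dM,\label{ito}\\
\cQ&=\re\big((P^+-P^-)\bar x\big)-\tfrac12\re\big((X^2-Y^2)\bar x^2\big).
\nonumber
\end{align}
We must show that $\cQ$ averages out.

Consider first a test oscillator driven by the pair~(\ref{pair}). The mean
$\bar\chi=(\chi_++\chi_-)/2$ is constant. The half difference $\Lambda$ obeys
$\dot\Lambda=\omega-\sin2\Lambda$, and advances by $2\pi$ in the time
$\Pi=2\pi/\sqrt{\omega^2-1}$. The test phase obeys
$\dot\varphi=2\cos\Lambda\,\sin(\bar\chi-\varphi)$. The symmetry
$\Lambda\to\Lambda+\pi$ shows that $\cos\Lambda$ has zero integral over a
period. Hence \emph{every} test oscillator returns exactly after the time $\Pi$.
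The identity~(\ref{ito}) holds for this system without noise or error, with
$X=e^{i\chi_+}$ and $Y=e^{i\chi_-}$. Its function $\cQ^0$ therefore has zero
mean over a period.

Now take a period $I=[k\Pi,(k+1)\Pi]$ of the true system. Start the pair at
$\psi_\pm(k\Pi)$, and start a test oscillator $\varphi_i$ at each central phase.
The velocities differ from those of the comparison system by $O(\ep)$ in norm.
Except with probability $e^{-cN}$, the noise contributes $O(\sigma\sqrt\Pi)$.
Thus on $I$, up to $O(\ep^3)$ in norm, $G_\pm$ rotates rigidly through the angle
$\chi_\pm(t)-\chi_\pm(k\Pi)$, and $x_i=e^{i\varphi_i}$ on $G_0$.

We make these replacements in $\cQ$. They change $m_\pm$ by $O(\ep^3)$. They
change the bracket in Eq.~(\ref{pvector}) by a function of mean modulus
$O(\ep^3)$ and norm $O(\ep)$ on $G_\pm$. By Lemma~1(ii) they therefore change
$\mathbf p_\pm$ by $\Ot(\ep^3)$. The Cauchy--Schwarz inequality bounds the mean
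of all resulting errors in $\cQ$ by $\Ot(\ep^3)$, except for the product of
$|X'|^2+|Y'|^2$ with the error in $x$. On $G_0$, whose load is $\beta$,
Lemma~1(ii) gives $\|X'\|_*^2\le K\ep^2\log(1/\beta)$, and likewise for $Y'$.
The $p$ largest values thus contribute at most $K\beta\log(1/\beta)\ep^2$ to the
mean of this product. The others contribute $O(\ep^5)$.

After the replacements, $\cQ$ is the real part of a sum of a bounded number of
terms
\[
\mathsf c_i\exp i(k_+\chi_++k_-\chi_--k_0\varphi_i),\qquad k_+\ne k_- .
\]
The coefficients are constant on $I$, and differ from those of $\cQ^0$ by
$O(\ep)$ in mean. Each exponential has time average $O(1/\omega)$ over $I$.
Since $\cQ^0$ averages to zero, the sum averages to $O(\ep^3)$ in mean. For
small $\ep$ we conclude that
\[
\Big\|\int_I\cQ\,dt\Big\|_1\le K\sqrt\beta\,\ep^2\,\Pi .
\]

Integrate Eq.~(\ref{ito}) over the full periods in $[s,t]$ and divide by
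$\omega$. Lemma~4, applied on consecutive windows of length $1/c_0$, shows that
the martingale contributes $o(1)$, even with the maximum taken site by site. The
boundary terms, the neglected drift and the two incomplete periods contribute
$O(1/\omega)$ in mean. This proves Eq.~(\ref{shift}).

For Eq.~(\ref{supshift}), note that $\||X|^2-|Y|^2\|_1\le K\ep^2$ by Lemma~3,
and sum the moduli of the integrals over the periods. The largest boundary term
is at most
\[
\frac K\omega\Big[1+\Big(\sum_k|(X'-Y')(k\Pi)|^2\Big)^{1/2}\Big].
\]
The largest change of $W$ within a period is at most
$2\Pi+(\Pi\int_s^t|X'+Y'|^2)^{1/2}$. Both have norm at most
$K\sqrt\tau+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem 2(c)]
One unit of the central group's own time is $1/c_0$, for which
$\tau\le1/\kappa$. In Eq.~(\ref{split}) for $G_0$ take $\Psi=0$ and $F=W$. This
does not depend on which pattern is cued. By Eq.~(\ref{supshift}),
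$\|f\|_1\le K\kappa^{-1/2}+o(1)$ for $\kappa\ge1$. Let $\kappa_2(\beta)$ be
large. Then Markov's inequality makes every step quiet for the load $\beta$,
with $L=1$ and $\nu=\beta^{5/4}$. The Proposition applies.
\end{proof}

\subsection{Loss of memory in the central group}

\begin{proof}[Proof of Theorem 2(b)]
Put $y_\pm=a_\pm/\ep$, and define
\[
\bb=\frac{b_+^0-b_-^0}{\ep^2},\qquad
A=\frac1{2(t-s)}\int_s^t\big(y_+y_+^T-y_-y_-^T\big)dt' .
\]
The trace norm of $A$ is at most $K$. We have $|X|^2=(\rho_++r_+)^2+u_+^2$, and
similarly for $Y$. Lemmas~3 and~5 therefore give, on $G_0$,
\begin{equation}
\phi_i(t)-\phi_i(s)=\text{const}+\tau\big(\eta_i\cdot\bb+\eta_i\cdot A\eta_i\big)
+e_i,\qquad \|e\|_1\le K(\sqrt\beta+\kappa)(1+\tau).
\label{phases}
\end{equation}
The error includes the group's own coupling, which is at most
$Kc_0(t-s)\le K\kappa\tau$ in mean. It also includes the noise, which is at most
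$K\sigma/\sqrt{c_0}\le K\sqrt\beta$ in each window, except with probability
$e^{-cN}$. Since $\tau\le1/\kappa_1$, the terms $o(1)$ have been absorbed in
$\sqrt\beta$.

The vector $\bb$ is fixed by the patterns, but $A$ depends on the dynamics. We
show that the quadratic term cannot cancel the linear one.

\emph{The vectors $y_\pm$ are nearly orthogonal to $\bb$.} In the original
signs, $V_\pm$ depend only on the patterns that are not cued in $G_\pm$. Given
those patterns, $\bb$ is the image of the cued pattern under a matrix of norm at
most $K/\sqrt p$. By the inequalities of Hoeffding and Hanson--Wright,
$|\bb|^2\to2$ and $\max_\mu|\bb_\mu|\to0$ in probability.

Let $\varsigma=\ep^{1/4}$, let $\lambda$ run over a grid of spacing $\varsigma$
in $[0,K]$, and put $\mathbf r=(V_\pm-\lambda+i\varsigma)^{-1}\bb$. The limiting
spectral density of $V_\pm$ is at most $K$. The same inequalities thus give
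$|\mathbf r|^2\le K/\varsigma$ with high probability, and
$\max_\mu|\mathbf r_\mu|\to0$. For $y=y_\pm$, choose $\lambda$ within
$\varsigma$ of $|y|^2$. Then
\[
\bb\cdot y=\mathbf r\cdot\big[\cN_\pm(y)-y^{\circ3}
+(|y|^2-\lambda+i\varsigma)y\big].
\]
Since $\sum_\mu|y_\mu|^3\le K$, for large $N$ we get
$|\bb\cdot y|\le K(\varsigma^{-1/2}|\cN_\pm(y)|+\varsigma^{1/2})$. If
$t-s\ge\ep^{-5/2}$, Eq.~(\ref{conclusion}) now gives $|A\bb|\le K\ep^{1/8}$.
Otherwise $\tau=o(1)$. In both cases $\tau^2|A\bb|=o(1)$.

\emph{The expectation for a fixed matrix $A$.} Let
$\Xi=\lambda\,\eta\cdot\bb+\tau\,\eta\cdot A\eta$ and
$\mathcal F(\lambda)=\mathbb E_\eta e^{i\Xi}$. Reversing $\eta^\mu$ changes
$\Xi$ by $-2\eta^\mu\Xi_\mu$, where
$\Xi_\mu=\lambda\bb_\mu+2\tau\sum_{\mu'\ne\mu}A_{\mu\mu'}\eta^{\mu'}$. Hence
\[
\mathbb E\,\eta^\mu e^{i\Xi}
=\mathbb E\big[\big(i\Xi_\mu+O(\Xi_\mu^2)\big)e^{i\Xi}\big].
\]
Multiply by $i\bb_\mu$ and sum over $\mu$. The quadratic remainders and the
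diagonal of $A$ contribute $O(\max_\mu|\bb_\mu|)$. Thus
$|\mathcal F'+\lambda|\bb|^2\mathcal F|\le2\tau|A\bb|+O(\max_\mu|\bb_\mu|)$ for
$0\le\lambda\le\tau$. Integration gives
$|\mathcal F(\tau)|\le e^{-\tau^2}+o(1)$.

\emph{Replacing the expectation by the average over $G_0$.} The vectors $\eta_i$
with $i\in G_0$ are independent of $\bb$. Fix $\tau$, and consider the largest
difference between the average and the expectation of
$\exp[i\tau(\eta\cdot\bb+\eta\cdot A\eta)]$ over all symmetric $A$ of trace norm
at most $K$. By symmetrization and contraction, its mean is at most
\[
K\tau\,\mathbb E\big\|\av{\mathsf s\,\eta\eta^T}_0\big\|+K|G_0|^{-1/2},
\]
where the $\mathsf s_i$ are independent signs. Undoing the symmetrization bounds
this expected operator norm by
$2\,\mathbb E\|\av{\eta\eta^T}_0-I\|+|G_0|^{-1/2}\le K\sqrt\beta$. McDiarmid's
inequality and a finite grid in $\tau$ show that, with high probability, the
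difference is at most $K\sqrt\beta(1+\tau)$ for all $A$ and $\tau$ at once.
Together with Eq.~(\ref{phases}), this proves Eq.~(\ref{decay}).

\emph{The overlaps.} On any time interval, multiply $x(t)$ by the phase factor
that makes $m_0^\mu(t)$ nonnegative, and average over time. The Cauchy--Schwarz
inequality gives
\[
\big(\text{mean of }|m_0^\mu|\big)^2\le
\text{mean over $s,t$ of }\big|\av{x(t)\bar x(s)}_0\big| .
\]
If the interval has length $\tau_0$ in the variable $\tau$, the right side is at
most $2/\tau_0+K(\sqrt\beta+\kappa)(1+\tau_0)$. We may assume $\kappa\le1$. An
interval of length $1/c_0$ has length at least $1/(8\kappa)$ in $\tau$. Cut it
into pieces with $\tau_0$ between $\frac18$ and $\frac14$ times
$(\sqrt\beta+\kappa)^{-1/2}$. This gives the stated bound.
\end{proof}

\begin{proof}[Proof of the Corollary]
Only small $\omega_1$ remains to be treated. Apply the proof of Theorem~1 with
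$G$ the whole network. There $L=1$ and $\nu=\alpha^{5/4}$, so
Eq.~(\ref{conclusion}) gives $E\le K\sqrt\alpha$. Restricted to $G_0$, the
function $x-g$ has norm at most $E/\sqrt{C_0}\le K\sqrt\beta$. By Lemma~1(i) for
$G_0$ and Lemma~3, the function $g-e^{i\psi}$ has norm at most $K\alpha^{1/4}$
there. Hence $|m_{G_0}^1|\ge0.99$ for small $\beta$.
\end{proof}

\section{Summary and Discussions}

We have analyzed a Hebbian oscillator network with binary patterns at small
extensive load, keeping the full time dependence of its local fields. \emph{A
sufficiently isolated frequency band of small load retrieves its pattern
regardless of what the other neurons do.} By Lemmas~1 and~3, the normalized
field $\xi_i\cdot m_G$ of such a band equals $e^{i\psi}\xi_i^\mu$ over the whole
network, up to a root mean square error $K\beta_G^{1/4}$. Each band therefore
completes the pattern of which it holds a part. Several bands do so at once
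through the same couplings, without sparse patterns or added inhibition.

\emph{For a small central group, neurons that are detuned far beyond the typical
local field can nevertheless erase the memory.} The two side groups pull the
frequency of a central neuron in opposite directions. Their signal terms cancel,
but their crosstalk terms do not. This leaves random frequency shifts of order
$\sqrt\alpha/\omega_1$, which compete with the coupling $C_0$ inside the central
group. At fixed small $\alpha/C_0$ the upper edge of the gap is therefore of
order $C_0^{-1/2}$. If the side neurons are discarded, the central group is left
alone, and by Theorem~1 it retrieves. The discarding rule thus gives the wrong
answer in this gap. The side groups keep their own pattern there, so an active
memory can suppress a different one held at another frequency.

The results have several limits. They concern small loads and close cues, and do
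not determine the storage capacity. The gap proved here occurs for small $C_0$.
It is not the gap computed in Ref.~\cite{YSY} at $C_0=0.7$, whose analogue
Ref.~\cite{YS} attributes to a large susceptibility near the locking threshold,
and it does not conflict with the simulations reported there. We have not
located its lower edge. Finally, noise is needed at only one point of the proof,
to dislodge neurons that are balanced opposite to their local field. Whether
such neurons can accumulate in the deterministic network over times much longer
than $1/\alpha$ remains open.

\end{document}
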